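# Walls can replace refreshment in the Zig-Zag sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the boundary kernel of a Zig-Zag sampler can make it ergodic when the velocity is never refreshed. For a flat target, each starting point confines the process to countably many segments, so irreducibility arguments are unavailable. Nevertheless, we show that walls which scatter the velocity make the sampler ergodic for almost every choice of axes, whatever the target, if the walls are algebraic of degree at most $2^d/(32d^4)$. This covers polytopes with exponentially many facets and hard-sphere models. For an arbitrary convex body and arbitrary axes, the asymptotic bias of Lipschitz averages under the uniform target is $O(d^92^{-d})$. In the unit ball with the standard axes, the sampler is ergodic in every dimension except $2$ and $4$.

## 1 Overview

### 1.1 Introduction

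Samplers based on piecewise deterministic Markov processes (PDMPs) are often equipped with *refreshment*, which redraws the velocity at the times of a Poisson process. Refreshment secures ergodicity, at the price of a tuning parameter and of more diffusive paths. The Zig-Zag sampler can often do without it. Bierkens, Roberts and Zitt (2019) proved this on $\mathbb R^d$ for $C^3$ potentials which have a nondegenerate local minimum and satisfy a growth condition.

Bierkens, Grazzi, Roberts and Schauer (2023), hereafter BGRS, developed PDMP samplers with hard walls, soft walls and teleportation portals, all governed by a skew-detailed balance condition. Their ergodic theorem relies on refreshment, as does that of Monemvassitis, Guillin and Michel (2023) for hard spheres. However, skew-detailed balance allows the boundary kernel itself to be random. Is the randomness at the walls enough?

The difficulty is clearest for a uniform target. There are then no interior events, the collision times are determined by the geometry, and each collision offers finitely many choices. Every transition probability is purely atomic.

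Our results are as follows.

- If each region of the state space is bounded by an algebraic hypersurface of degree at most $m_d$, where $m_d\ge 2^d/(32d^4)$, scattering walls make the sampler ergodic for almost every choice of axes. The exceptional set does not depend on the target density or on the boundary kernel, which may include portals (Theorem 2.13).
- For the uniform target on any convex body, and for every choice of axes, time averages are correct up to an error exponentially small in $d$ (Theorem 2.16).
- The sampler is ergodic on all ellipsoids exactly when $d\ge5$. On the ball with the standard axes, it is ergodic exactly when $d\notin\{2,4\}$ (Theorem 2.18).

For stochastic billiards whose reflection law has a density on the sphere, Comets et al. (2009) prove exponential ergodicity. This cannot hold in total variation here. For $d=2$, our process on a convex table moves along the orbits of a circle homeomorphism studied by John (1941), now called the *chess billiard*. That map has periodic orbits on every triangle (Nogueira and Troubetzkoy 2020), so the planar case would suggest a negative answer.

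Our method is closest to the theory of Heisenberg uniqueness pairs. From Hedenmalm and Montes-Rodríguez (2011) we take the observation that the transform of a measure on an algebraic set solves a differential equation. Gröchenig and Jaming (2016) showed that two generic projections determine a measure on a quadric, by studying the reflections which exchange the ends of chords. In higher degree these exchanges are no longer linear, and we replace their study by algebra on the hyperplane arrangement of sign vectors.

### 1.2 An illustrative example

Consider the uniform distribution on the unit ball, with velocities in $\{-1,+1\}^d$. The rule in BGRS (Section 2.6) flips every velocity component in which the normal is nonzero. At almost every point of the sphere this reverses the velocity, and the process never leaves its first chord.

Suppose instead that the wall can select any inward velocity. A flight with velocity $v$ takes a boundary point $x$ to its mirror image
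$$r_vx=x-2\frac{\langle x,v\rangle}{|v|^2}v.$$
If $d=2$, the process visits at most four boundary points. If $d=3$, two mirrors meet at an angle incommensurable with $\pi$, and the process turns out to be ergodic.

If $d=4$, ergodicity is lost again. The reflection $r_{(1,1,1,1)}$ preserves $x_1-x_2$ and $x_3-x_4$, and it exchanges $x_1+x_2$ with $-(x_3+x_4)$. By sign symmetry,
$$\max\big(|x_1|+|x_2|,\ |x_3|+|x_4|\big)\tag{1.1}$$
takes the same value at every collision. Our task is to exclude such conserved quantities in general domains, where they need only be measurable.

### 1.3 Outline

Sections 2.1–2.2 define the process and reduce ergodicity to a question about functions on the boundary. Section 2.3 supplies the algebraic tools, and Sections 2.4–2.6 contain the three theorems. Section 3 treats polytopes and hard spheres, and Section 4 discusses what remains open. The more technical proofs are in the appendices.

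## 2 Zig-Zag samplers with scattering walls

Throughout, $d\ge2$, $\mathrm dS$ is surface measure and $\langle\cdot,\cdot\rangle$ is extended bilinearly to $\mathbb C^d$. The letter $C$ denotes absolute constants.

### 2.1 Building blocks

**Definition 2.1** *(Cell).* A cell is a bounded connected open set $\Omega\subset\mathbb R^d$ whose boundary has finite surface measure and which, near almost every boundary point, is the subgraph of a Lipschitz function. Its outward normal is denoted by $n$.

A *chord* in direction $v$ is a connected component of the intersection of $\Omega$ with a line parallel to $v$. By the area formula, almost every chord meets the boundary transversally at both ends. If its points are written as $x+av$, with $x$ an endpoint, Lebesgue measure becomes
$$|\langle n(x),v\rangle|\,\mathrm dS(x)\,\mathrm da.\tag{2.1}$$

The target is a probability measure $\mu(\mathrm dx)=e^{-\Psi(x)}\mathrm dx$ on finitely many disjoint cells $\Omega_i$. On each cell, $\Psi$ is the restriction of a function in $C^1(\mathbb R^d)$. As in BGRS, a point on the boundary of two cells is counted once for each.

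Fix $A\in GL_d(\mathbb R)$, whose columns are the *axes* of the sampler. The velocity set is $\mathcal V=A\{-1,+1\}^d$, with uniform measure $\rho$. The process $Z_t=(X_t,V_t)$ moves in straight lines. In the state $(x,A\varepsilon)$ it flips $\varepsilon_k$ at the canonical rate
$$\lambda_k(x,A\varepsilon)=\big(\varepsilon_k\langle Ae_k,\nabla\Psi(x)\rangle\big)^+.$$
There is no refreshment and no speed-up. The substitution $x=Ax'$ turns this into the standard Zig-Zag sampler, so $A$ is a linear preconditioner.

Let $\partial E^\pm$ be the set of boundary states $(x,v)$ with $\pm\langle n(x),v\rangle>0$. On their union $\partial E$, define the flux measure
$$\nu(\mathrm dx,\mathrm dv)=|\langle n(x),v\rangle|\,e^{-\Psi(x)}\,\mathrm dS(x)\,\rho(\mathrm dv).$$
On reaching $z\in\partial E^+$, the process jumps into $\partial E^-$ according to a kernel $Q(z,\cdot)$, which may change the position and the cell. Write $J(\mathrm dz,\mathrm dz')=\nu(\mathrm dz)Q(z,\mathrm dz')$.

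**Assumption 2.2** *(Skew-detailed balance).* $J$ is invariant under $\big((x,v),(x',v')\big)\mapsto\big((x',-v'),(x,-v)\big)$.

This assumption is in force from now on. We use it only through its consequence that the second marginal of $J$ is $\nu|_{\partial E^-}$.

**Proposition 2.3.** *From $(\mu\otimes\rho)$-almost every state the process is defined for all times, and $\mu\otimes\rho$ is stationary.*

Results of this kind are in BGRS and Chevallier et al. (2021). A short proof for our setting is in Appendix A.1.

A bounded function $u$ is *invariant* if, for each $t$, we have $\mathbb E_zu(Z_t)=u(z)$ for almost every $z$. Let $\mathcal I$ be the $\sigma$-field of sets with invariant indicator. By Birkhoff's theorem for stationary Markov processes, for $f\in L^1(\mu\otimes\rho)$ and almost every starting point,
$$\frac1T\int_0^Tf(Z_t)\,\mathrm dt\longrightarrow\mathbb E_{\mu\otimes\rho}[f\mid\mathcal I](Z_0)\quad\text{almost surely.}\tag{2.2}$$
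The sampler is *ergodic* if all invariant functions are almost everywhere constant. The limit in (2.2) is then $\int f\,\mathrm d(\mu\otimes\rho)$, which is the law of large numbers that BGRS obtain with refreshment.

### 2.2 Conditions at the boundary

**Assumption 2.4** *(Scattering).* Every bounded measurable $h$ on $\partial E$ with $h(z)=h(z')$ for $J$-almost every $(z,z')$ agrees $\nu$-almost everywhere with a function of position alone.

**Assumption 2.5** *(Connectivity).* The graph which joins two cells when $J$ gives positive mass to jumps between them is connected.

**Example 2.6.** Assumption 2.4 holds if, at almost every boundary point, each incoming velocity has positive probability of being replaced on the spot by each inward velocity. Write $a^-=\max(-a,0)$. Two kernels with this property which satisfy Assumption 2.2 are:

- *diffuse reflection*, which selects $w$ with probability proportional to $\langle n,w\rangle^-$;
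- the *Metropolis wall* of Chevallier et al. (2021, Section 6.1), which proposes $w\sim\rho$, accepts it with probability $\min(1,\langle n,w\rangle^-/\langle n,v\rangle)$, and otherwise reverses $v$.

Any kernel satisfying Assumption 2.2, with soft walls or portals, becomes scattering when mixed with an arbitrarily small proportion of one of these.

**Definition 2.7** *(Chord-invariant function).* A bounded measurable function $g$ on the boundary of a cell $\Omega$ is chord-invariant if, for each $v\in\mathcal V$, it takes equal values at the two ends of almost every chord in direction $v$. For $x\in\Omega$, let $u_v(x)$ be this value for the chord through $x$.

The notion is preserved by affine changes of variables. Almost every boundary point is the end of a transversal chord, so $g$ is almost everywhere constant exactly when $(x,v)\mapsto u_v(x)$ is.

**Proposition 2.8** *(Reduction to the boundary).*

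1. *Under Assumption 2.4, every invariant function has the form $u(x,v)=u_v(x)$, where $g$ is chord-invariant on each cell and $g(x)=g(x')$ for $J$-almost every jump from $x$ to $x'$.*
2. *If there is one cell, $\Psi$ is constant and $Q$ does not change the position, then every chord-invariant $g$ defines an invariant function in this way.*

*Proof.* See Appendix A.2. ∎

### 2.3 The arrangement of sign vectors

In this section $A=I$. A *vertex* is a line through the origin of $\mathbb R^d$ which is orthogonal to $d-1$ linearly independent elements of $\mathcal V$. A two-dimensional subspace is *admissible* if it lies in none of the hyperplanes $v^\perp$, $v\in\mathcal V$.

**Definition 2.9.** $m_d$ is the largest number of vertices in an admissible plane.

**Proposition 2.10.**
$$\max\Big(2,\frac{2^d}{32d^4}\Big)\le m_d\le\frac{2^{d-1}}{d-1}.$$

*Proof.* See Appendix B. ∎

Fix an admissible plane $\Pi$ with $m_d$ vertices and an orthonormal basis $e,e'$ of $\Pi$. Put $b=e+\mathrm ie'$. Admissibility means that $\langle v,b\rangle\ne0$ for all $v\in\mathcal V$.

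Let $\mathcal W_D$ be the finite-dimensional space of skew-symmetric matrices $w(\xi)$ whose entries are homogeneous polynomials of degree $D$ on $\mathbb C^d$, and which satisfy
$$w(\xi)v=0\quad\text{whenever } v\in\mathcal V\text{ and }\langle v,\xi\rangle=0.$$
We write $\partial$ for the gradient in $\xi$. Differential operators act on matrices entrywise.

**Lemma 2.11.** *If $M\le m_d$, then $\langle b,\partial\rangle^M$ is injective on every $\mathcal W_D$. In particular, $\mathcal W_D=\{0\}$ for $D<m_d$.*

*Proof.* Let $\mathcal P$ be the space of skew-symmetric matrices of complex polynomials in one variable $t$, of degree less than $M$. For $\eta\in\mathbb C^d$, the line $\eta+tb$ meets $v^\perp$ at $t_v(\eta)=-\langle v,\eta\rangle/\langle v,b\rangle$. Define a linear map on $\mathcal P$ by
$$\Phi_\eta p=\big(p(t_v(\eta))\,v\big)_{v\in\mathcal V}.$$

We first show that $\Phi_{\bar b}$ is injective. The vector $e\cos\phi+e'\sin\phi$ is proportional to $\bar b+tb$ with $t=\exp(-2\mathrm i\phi)$. The vertices in $\Pi$ therefore give $m_d$ distinct numbers $t$, each equal to $t_v(\bar b)$ for $d-1$ independent vectors $v$. If $\Phi_{\bar b}p=0$, then $p(t)$ has rank at most one at each of these numbers, and so vanishes by skew-symmetry. Since $\deg p<m_d$, we get $p=0$.

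The matrix of $\Phi_\eta$ is polynomial in $\eta$, so $\Phi_\eta$ is injective for a dense set of $\eta$. Suppose that $w\in\mathcal W_D$ and $\langle b,\partial\rangle^Mw=0$. Then $t\mapsto w(\eta+tb)$ belongs to $\mathcal P$ and lies in the kernel of $\Phi_\eta$. Hence $w(\eta)=0$ on a dense set. ∎

The lower bound on $D$ is related to a known device, which bounds the degrees of logarithmic derivations of an arrangement through its vertices; compare Burity and Tohaneanu (2020, Remark 1.3). For exact ergodicity we need the injectivity in all degrees.

Given a chord-invariant $g$ on a cell $\Omega$, define the entire functions
$$F(\xi)=\int_{\partial\Omega}e^{\langle\xi,x\rangle}g\,n\,\mathrm dS,\qquad U_v(\xi)=\int_\Omega e^{\langle\xi,x\rangle}u_v\,\mathrm dx,\qquad W=\xi F^{\mathsf T}-F\xi^{\mathsf T}.$$
Up to sign, $W$ is the Laplace transform of the curl of $g\,n\,\mathrm dS$.

**Lemma 2.12.**

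1. *For $v\in\mathcal V$, we have $W(\xi)v=\langle v,\xi\rangle\big(\xi U_v(\xi)-F(\xi)\big)$. In particular, the homogeneous Taylor component $W_D$ of degree $D$ lies in $\mathcal W_D$.*
2. *If $W\equiv0$, then $g$ is almost everywhere constant.*
3. *If a polynomial $P$ vanishes on $\partial\Omega$, then $P(\partial)W=0$.*

*Proof.* Integrating along chords with (2.1) gives $\langle v,\xi\rangle U_v=\langle v,F\rangle$. This proves part 1.

If $W\equiv0$, part 1 gives $F=\xi U_v$ for every $v$. Hence all the $u_v$ agree almost everywhere with one function $u$. It satisfies $\langle v,\nabla u\rangle=0$ in $\Omega$, in the sense of distributions, for every $v\in\mathcal V$. Since $\mathcal V$ spans $\mathbb R^d$ and $\Omega$ is connected, $u$ is constant. This proves part 2.

For part 3, note that $P(\partial)\big[\xi_je^{\langle\xi,x\rangle}\big]=\big(\xi_jP(x)+\partial_jP(x)\big)e^{\langle\xi,x\rangle}$. Thus
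$$P(\partial)W_{jk}=\int_{\partial\Omega}\big(n_k\,\partial_jP-n_j\,\partial_kP\big)e^{\langle\xi,x\rangle}g\,\mathrm dS.$$
This is zero because $\nabla P$ is parallel to $n$ almost everywhere on $\partial\Omega$. ∎

### 2.4 Ergodicity for algebraic walls

Denote by $P^*$ the homogeneous part of highest degree of a polynomial $P$.

**Theorem 2.13** *(Ergodicity without refreshment).* *Suppose that each $\partial\Omega_i$ lies in the zero set of a nonzero real polynomial $P_i$ of degree at most $m_d$. There is a Lebesgue null set $\mathcal N\subset GL_d(\mathbb R)$, depending only on the forms $P_i^*$, with the following property. For every $A\notin\mathcal N$, every $\Psi$, and every $Q$ satisfying Assumptions 2.2, 2.4 and 2.5, the sampler is ergodic.*

*If no $P_i^*$ is divisible by $|x|^2$, then $\mathcal N\cap SO_d$ has Haar measure zero.*

The proof has two steps. We first show that $P_i^*(A\partial)$ is injective on every $\mathcal W_D$ for almost every $A$, by deforming it into the operator of Lemma 2.11. We then apply this to the first nonzero Taylor component of $W$.

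*Proof. Step 1.* Fix one of the polynomials, call it $P$, and let $M$ be its degree. Let $\mathcal N_P$ be the set of $A$ for which $P^*(A\partial)$ fails to be injective on some $\mathcal W_D$. This is a countable union of algebraic sets.

Let $R_\theta$ be the rotation of $\Pi$ by the angle $\theta$, extended by the identity on $\Pi^\perp$. Put $\zeta=e^{\mathrm i\theta}$ and let $x^\perp$ be the projection of $x$ on $\Pi^\perp$. Then
$$R_\theta x=x^\perp+\tfrac12\zeta\langle b,x\rangle\,\bar b+\tfrac12\zeta^{-1}\langle\bar b,x\rangle\,b.$$
Consequently $\zeta^{-M}P^*(AR_\theta\partial)$ is a polynomial in $\zeta^{-1}$ with constant term
$$2^{-M}P^*(A\bar b)\,\langle b,\partial\rangle^M.$$

Suppose that $P^*(A\bar b)\neq0$. By Lemma 2.11, the constant term is injective on $\mathcal W_D$. Some maximal minor of the operator on $\mathcal W_D$ is therefore a nonzero polynomial in $\zeta^{-1}$, and injectivity fails for only finitely many $\zeta$. Taking the union over $D$, we find that $AR_\theta\notin\mathcal N_P$ for all but countably many $\theta$.

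Let $G$ be $GL_d(\mathbb R)$ or $SO_d$. If $P^*(A\bar b)\ne0$ for almost every $A\in G$, then Fubini's theorem and the right invariance of Haar measure show that $\mathcal N_P\cap G$ is null. It suffices that the polynomial $A\mapsto P^*(A\bar b)$ does not vanish identically on $G$.

- For $G=GL_d(\mathbb R)$ this holds, because $A\bar b$ ranges over an open subset of $\mathbb C^d$.
- For $G=SO_d$, the multiples of the vectors $A\bar b$ and of their conjugates fill the cone $\langle x,x\rangle=0$ in $\mathbb C^d$. The real form $P^*$ vanishes on this cone only if it is divisible by $|x|^2$.

Set $\mathcal N=\bigcup_i\mathcal N_{P_i}$.

*Step 2.* Let $A\notin\mathcal N$ and let $g$ be chord-invariant on $\Omega_i$. After the substitution $x=Ax'$, the velocities are the sign vectors and $P_i(Ax')$ vanishes on the boundary. Form $W$ in these coordinates. By Lemma 2.12, $P_i(A\partial)W=0$.

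Suppose that $W\not\equiv0$, and let $W_D$ be its nonzero component of lowest degree. Taking the component of degree $D-\deg P_i$ in the last equation gives
$$P_i^*(A\partial)W_D=0.$$
This also holds trivially if $D<\deg P_i$. Since $W_D\in\mathcal W_D$, it contradicts $A\notin\mathcal N$. Hence $W\equiv0$, and $g$ is constant.

By Proposition 2.8, every invariant function is constant on each cell, and the constants agree across $J$-almost every jump. Assumption 2.5 makes them all equal. ∎

**Remark 2.14** *(Explicit axes).* The spaces $\mathcal W_D$ are defined over $\mathbb Q$. The minors which define $\mathcal N$ thus have coefficients in the field generated by the coefficients of the $P_i^*$. Every matrix whose entries are algebraically independent over this field lies outside $\mathcal N$.

**Remark 2.15** *(Sharpness in the plane).* We have $m_2=2$, and the theorem fails in degree $3$. Take the uniform target on a triangle with no side parallel to a velocity, and a kernel which does not change the position. Let $T_1,T_2$ be the boundary involutions which exchange the ends of chords in the two directions.

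Each involution fixes two corners, so they fix a common corner (Nogueira and Troubetzkoy 2020, Corollary 7). The circle homeomorphism $T_1T_2$ is then the identity or has a wandering interval. In either case it has three disjoint invariant sets $B_1,B_2,B_3$ of positive length.

Each $B_j\cup T_1B_j$ has a chord-invariant indicator. If the sampler were ergodic, these sets would have full measure. The disjoint sets $T_1B_1$ and $T_1B_2$ would then both contain almost all of $B_3$, which is impossible.

### 2.5 Convex bodies with arbitrary axes

For convex bodies we can drop both the algebraic hypothesis and the exceptional set, at the cost of an exponentially small error.

**Theorem 2.16** *(Exponentially small bias).* *Let $\mu$ be uniform on a single convex cell $K$. Let $A\in GL_d(\mathbb R)$ be arbitrary, and let $Q$ satisfy Assumptions 2.2 and 2.4. For every Lipschitz function $\varphi$ on $K$ and almost every starting point, almost surely,*
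$$\Big|\lim_{T\to\infty}\frac1T\int_0^T\varphi(X_t)\,\mathrm dt-\int\varphi\,\mathrm d\mu\Big|\le C\,d^9\,2^{-d}\,\operatorname{Lip}(\varphi)\operatorname{diam}(K).$$
*The Lipschitz constant and the diameter may be measured in any one norm.*

The proof uses the following lemma, in which $B(r)$ is the open Euclidean ball of radius $r$ about the origin.

**Lemma 2.17** *(Approximate converse of the divergence theorem).* *Let $K$ be a convex cell with $B(1)\subset K\subset B(d)$, and let $\mu$ be uniform on $K$. Let $\alpha$ be a probability measure on $K$, and let $\sigma\ll S$ be a finite positive measure on $\partial K$. Suppose that, for an integer $L$ with $48d^3\le L\le2^d$,*
$$\int\nabla q\,\mathrm d\alpha=\int q\,n\,\mathrm d\sigma\quad\text{for all polynomials } q\text{ of degree at most }L.\tag{2.3}$$
*Then $|\int\varphi\,\mathrm d\alpha-\int\varphi\,\mathrm d\mu|\le Cd^5/L$ for every $1$-Lipschitz $\varphi:\mathbb R^d\to[-1,1]$.*

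*Proof.* See Appendix C. ∎

*Proof of Theorem 2.16.* Let $u$ be the indicator of a set in $\mathcal I$ of positive measure, normalised to have mean one. Let $\alpha$ be the position marginal of $u\cdot(\mu\otimes\rho)$. By (2.2), it suffices to bound $|\int\varphi\,\mathrm d\alpha-\int\varphi\,\mathrm d\mu|$ uniformly in $u$.

Proposition 2.8 gives a chord-invariant $g\ge0$. Put $\sigma=g\,\mathrm dS/|K|$.

Work first in coordinates in which $A=I$. By Lemmas 2.11 and 2.12, $W$ has no Taylor terms of degree less than $m_d$. Hence $\xi U_v-F$ has none of degree at most $m_d-2$. Average over $v$, divide by $|K|$, and apply $q(\partial)$ at $\xi=0$. This gives (2.3) with $L=m_d-2$.

The identity is preserved by affine changes of variables, since $\nabla q$ and $n\,\mathrm dS/|K|$ transform in the same way. By John's ellipsoid theorem, we may thus assume that $B(1)\subset K\subset B(d)$.

Normalise $\operatorname{Lip}(\varphi)\operatorname{diam}(K)=1$. The given norm satisfies $\|y\|\le|y|\operatorname{diam}(K)/2$. So $\varphi$ is $1$-Lipschitz for the Euclidean norm and has oscillation at most one. After subtracting a constant, it extends to a function as in Lemma 2.17.

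If $L\ge48d^3$, that lemma bounds the error by $Cd^5/m_d$. Otherwise the same bound is trivial for a large enough $C$. Proposition 2.10 completes the proof. ∎

### 2.6 Example: ellipsoids

**Theorem 2.18.** *Let $\mu$ be uniform on an ellipsoid. Let $Q$ satisfy Assumptions 2.2 and 2.4 and leave the position unchanged.*

1. *If $d\ge5$, the sampler is ergodic for every ellipsoid and every $A$. This is false for each of $d=2,3,4$.*
2. *For the ball and $A=I$, the sampler is ergodic if and only if $d\notin\{2,4\}$.*

*Proof.* See Appendix D. ∎

## 3 Applications

### 3.1 Targets on polytopes

Suppose that the cells are convex polytopes with at most $m_d$ facets each. For $d=50$, Proposition 2.10 already allows five million facets per cell. Take $P_i$ to be the product of the affine functions which define the facets. Then $P_i^*$ is a product of real linear forms, so it is not divisible by $|x|^2$.

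By Theorem 2.13, one uniformly random rotation of the axes, drawn before the simulation starts, almost surely makes the sampler ergodic. This includes uniform and piecewise constant densities, for which no interior event ever occurs. The exceptional set depends only on the facet normals. The same rotation therefore works simultaneously for all positions of the facets, which in a statistical model typically depend on the data.

### 3.2 Hard-sphere models

Consider $N\ge2$ spheres with radii $r_1,\dots,r_N$ in a rectangular box in $\mathbb R^k$, with $k\ge2$, so that $d=Nk$. Each connected component of the open set of valid configurations is a cell. Its boundary lies in the zero set of the product of $2d$ affine functions and of the quadratics
$$|x^{(i)}-x^{(j)}|^2-(r_i+r_j)^2,\qquad i<j.$$
The degree is $N(N-1)+2d\le d^2/4+3d/2$, which is at most $2^d/(32d^4)$ for $d\ge34$. The irreducible form $|x|^2$ divides none of the leading forms of the factors.

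Thus, if $Nk\ge34$, almost every rotation of the axes of $\mathbb R^d$ makes the Zig-Zag sampler with Metropolis walls ergodic on each component. This holds simultaneously for all radii, box sizes and $C^1$ potentials, with no restriction on the packing density.

## 4 Discussion

Firstly, Theorem 2.13 does not decide whether a prescribed matrix, such as $A=I$, is exceptional for a given polytope. Theorems 2.16 and 2.18 suggest asking whether the sampler is exactly ergodic on every convex body of dimension at least five. We have not been able to prove this. We also do not know whether any bound on the degree is needed for $d\ge3$.

Secondly, our results concern time averages from almost every starting point, and give no rate. Convergence in total variation from a fixed point is impossible for flat targets with hard walls, because the law at each time is atomic. A central limit theorem may still hold. The polynomial factors in our bounds are not optimised; the exponential bound in Proposition 2.10 exceeds $2$ only from $d=25$.

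Finally, we have not treated unbounded cells or sticky floors. Rotating the axes and scattering the whole velocity can also destroy the sparsity exploited by local implementations. It would be useful to know whether generic coordinate speeds and more local kernels suffice.

## Appendix A Stationarity and invariant functions

### A.1 Proof of Proposition 2.3

Let $\lambda=\sum_k\lambda_k$ and $\check\lambda(x,v)=\lambda(x,-v)$. Start the process from the finite measure
$$\eta=\nu|_{\partial E^-}+\check\lambda\cdot(\mu\otimes\rho).$$
Along a chord parametrised by time, the density $p=e^{-\Psi}$ satisfies $p'=(\check\lambda-\lambda)p$. Hence
$$p(a)=p(0)\,e^{-\int_0^a\lambda}+\int_0^a\check\lambda(s)\,p(s)\,e^{-\int_s^a\lambda}\,\mathrm ds.$$
Together with (2.1), this shows that the expected occupation measure up to the first event time $\tau$ is $\mu\otimes\rho$. It also shows that the state just before $\tau$ has distribution $\nu|_{\partial E^+}+\lambda\cdot(\mu\otimes\rho)$.

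The kernel $Q$ maps the first term to $\nu|_{\partial E^-}$, and the flips map the second to $\check\lambda\cdot(\mu\otimes\rho)$. So $\eta$ is invariant for the chain of post-event states. The holding times form a stationary positive sequence, and their sum diverges by Poincaré recurrence. This gives non-explosion.

For bounded $f$, the invariance of $\eta$ gives
$$\mathbb E_{\mu\otimes\rho}\big[f(Z_t)-f(Z_0)\big]=\mathbb E_\eta\int_0^\tau\big(f(Z_{s+t})-f(Z_s)\big)\,\mathrm ds=\mathbb E_\eta\int_\tau^{\tau+t}f(Z_s)\,\mathrm ds-\mathbb E_\eta\int_0^tf(Z_s)\,\mathrm ds=0.\qquad∎$$

### A.2 Proof of Proposition 2.8

Let $u$ be invariant and run the stationary process. Expanding the square gives $\mathbb E(u(Z_t)-u(Z_0))^2=0$. Thus $u(Z_t)=u(Z_0)$ almost surely, for each $t$.

The rates are bounded, so any segment inside a cell is traversed without an event with positive probability. For each $t$, therefore, $u(x+tv,v)=u(x,v)$ for almost every $(x,v)$ such that $[x,x+tv]$ lies in a cell. By Fubini's theorem we may modify $u$ on a null set so that it is constant along chords. Let $h$ be its boundary value on $\partial E$.

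Let $\ell(z)$ be the duration of the chord which ends or starts at $z$. Consider the paths with exactly one event in $[0,t]$, namely a boundary jump from $z$ to $z'$ at time $a$. By (2.1), the triple $(z,z',a)$ has a strictly positive density with respect to $J\otimes\mathrm da$ on the set
$$\{0<a<\ell(z),\ \ 0<t-a<\ell(z')\}.$$
On these paths, $u(Z_0)=h(z)$ and $u(Z_t)=h(z')$. Hence $h(z)=h(z')$ for $J$-almost every pair with $\ell(z)+\ell(z')>t$. Let $t\downarrow0$ along a sequence. Assumption 2.4 then gives $h(x,v)=g(x)$, which proves part 1.

In part 2, the process changes velocity only at the boundary. The state at each collision has a law absolutely continuous with respect to $\nu$. So, almost surely, $u_{V_t}(X_t)$ equals $g(x)$ just before and just after a collision at $x$. It is therefore constant in time. ∎

## Appendix B Proof of Proposition 2.10

Each of the $2^{d-1}$ hyperplanes $v^\perp$ meets an admissible plane in exactly one line, and each vertex lies in at least $d-1$ of them. This gives the upper bound. The plane spanned by $e_1,e_2$ is admissible and contains the vertices $\mathbb R(e_1\pm e_2)$, so $m_d\ge2$.

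For the remaining bound, identify the sign vectors having $v_1=1$ with $\omega\in\{0,1\}^{d-1}$, through $\omega_j=(v_1+v_{j+1})/2$. Given a nonzero $a\in\mathbb R^{d-1}$, call $t$ *good* if the vectors $(1,\omega)$ with $\langle a,\omega\rangle=t$ have rank $d-1$.

The equation $\langle a,\omega\rangle=t$ reads $\langle\xi_0-te_1,v\rangle=0$, for a fixed $\xi_0\notin\mathbb Re_1$. Distinct good values therefore give distinct vertices in the plane spanned by $\xi_0$ and $e_1$. This plane is admissible because it contains $e_1$.

Put $r=\lceil2\log_2d\rceil$ and $s=d-2r-2$. Then $2^{s-1}\ge2^d/(32d^4)$. We may assume that $s\ge2$, since otherwise $m_d\ge2$ suffices. It is enough to find $a$ with at least $2^{s-1}$ good values.

Write $\omega=(y,x,z)\in\{0,1\}^r\times\{0,1\}^s\times\{0,1\}^{r+1}$. Choose $c_1,\dots,c_r$ independently and uniformly from $\{0,\dots,2^s-1\}$. For an integer $t\in[2^s,2^{s+1})$, consider the equation
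$$\sum_{j=0}^{s-1}2^jx_j+2^s\sum_{l=1}^{r+1}z_l=t+\langle c,y\rangle.\tag{B.1}$$
The right side lies in $[2^s,(r+2)2^s)$, so there is a solution for every $y$. In it, $x_j=x_j(y)$ is the $j$th binary digit of $t+\langle c,y\rangle$.

We claim that, with probability at least $1/2$, the functions
$$1,\ y_1,\dots,y_r,\ x_0(y),\dots,x_{s-1}(y)\tag{B.2}$$
on $\{0,1\}^r$ are linearly independent over $\mathbb R$.

Condition on the digits $0,\dots,j-1$ of all the $c_i$. These determine the functions $x_0,\dots,x_{j-1}$ and the carry into position $j$. Thus
$$1-2x_j(y)=\gamma(y)\,(-1)^{\langle\beta,y\rangle},$$
where the sign function $\gamma$ is fixed and the vector $\beta$ of $j$th digits is uniform on $\{0,1\}^r$. As $\beta$ varies, these $2^r$ functions are mutually orthogonal. At most $1+r+j$ of them can lie in the span of the functions which precede $x_j$ in (B.2). The probability of a dependence is therefore at most
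$$2^{-r}\sum_{j=0}^{s-1}(1+r+j)\le\frac{d^2}{2^{r+1}}\le\frac12.$$

Suppose that the functions (B.2) are independent. The span of the vectors $(1,y,x,z)$ solving (B.1) then projects onto the first $1+r+s$ coordinates. For $y=0$, the vector $z$ may be any of the $r+1$ unit vectors. Their differences give $r$ independent vectors in the kernel of this projection. The rank is thus $1+2r+s=d-1$, and $t$ is good.

The expected number of good values is at least $2^{s-1}$, so some choice of $c$ attains this number. ∎

## Appendix C Proof of Lemma 2.17

Taking $q=x_j$ in the $j$th component of (2.3) and summing gives $\int\langle x,n\rangle\,\mathrm d\sigma=d$. Since $\langle x,n\rangle\ge1$ on $\partial K$, we have $\sigma(\partial K)\le d$.

*Smoothing.* Set
$$\delta=\frac{24d^3}{L}\le\frac12,\qquad\beta=\frac{2\sqrt d}{\delta},\qquad\Lambda=2d\beta=\frac{L}{6d^{3/2}}.$$
Let $Y$ have independent coordinates with density proportional to $(\sin(\beta t)/(\beta t))^{2d}$, and let $\kappa$ be the density of $Y$. The Fourier transform of $\kappa$ is supported in $[-\Lambda,\Lambda]^d$.

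Using $\sin t/t\ge1-t^2/6$ on $|t|\le d^{-1/2}$, we get $\int(\sin t/t)^{2d}\,\mathrm dt\ge4/(3\sqrt d)$. The integral over $|t|\ge2$ is at most $4^{1-d}/(2d-1)$. Since $L\le2^d$, it follows that
$$\mathbb P(|Y|\ge\delta)\le d\,\mathbb P(|\beta Y_1|\ge2)\le3d\,4^{-d}\le\delta.\tag{C.1}$$
Let $a=\alpha*\kappa$, which is a smooth probability density.

*The gradient of $a$.* Let $\psi=\chi*\kappa$ with $|\chi|\le1$. Bernstein's inequality for bounded band-limited functions gives $\|\partial^\gamma\psi\|_\infty\le\Lambda^{|\gamma|}$.

Let $q$ be the Taylor polynomial of $\psi$ of degree $L$ at the origin. On $\overline K$ we have $\Lambda\sum_j|x_j|\le L/6$, and $(L/6)^L/L!\le2^{-L}$. Hence
$$|\psi-q|\le2^{-L},\qquad|\partial_j\psi-\partial_jq|\le\Lambda2^{-L}\qquad\text{on }\overline K.$$
By (2.3),
$$\Big|\int\partial_j\psi\,\mathrm d\alpha-\int\psi\,n_j\,\mathrm d\sigma\Big|\le(\Lambda+d)2^{-L}.$$
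Take the supremum over $\chi$ and sum over $j$ to obtain
$$\|\nabla a+(n\sigma)*\kappa\|_{L^1}\le d(\Lambda+d)2^{-L}\le L2^{-L}\le\delta.\tag{C.2}$$
In particular, $\|\nabla a\|_{L^1}\le d+1$.

*The interior.* The set $K'=(1-\delta)K$ is at distance at least $\delta$ from $\partial K$. By (C.1) and (C.2), $\int_{K'}|\nabla a|\le(d+1)\delta$.

On a convex domain, the $L^1$ distance of a function from its mean is at most half the diameter times the $L^1$ norm of its gradient (Acosta and Durán 2004). If $\bar a$ is the mean of $a$ over $K'$, this gives
$$\int_{K'}|a-\bar a|\le d(d+1)\delta.\tag{C.3}$$

*The boundary layer.* Let $H(t)=\int_{tK}a$. For $t\ge1/2$,
$$H'(t)=\frac1t\int_{tK}\big(d\cdot a+\langle x,\nabla a\rangle\big)\,\mathrm dx\le2d+d(d+1).$$
Since $K+B(\delta)\subset(1+\delta)K$, (C.1) gives $H(1+\delta)\ge1-\delta$. Therefore $\int_{K'}a=H(1-\delta)\ge1-Cd^2\delta$.

Together with (C.3), this shows that $a$ is within $Cd^2\delta$ in $L^1$ of the uniform density on $K'$. That density is within $2d\delta$ of the uniform density on $K$. Finally, (C.1) gives $|\int\varphi\,\mathrm d\alpha-\int\varphi a\,\mathrm dx|\le3\delta$. The total error is at most $Cd^2\delta$, which is of order $d^5/L$. ∎

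## Appendix D Proof of Theorem 2.18

Map the ellipsoid to the unit ball, changing $A$ accordingly. A function on the sphere is then chord-invariant exactly when it is invariant, up to null sets, under the group $\Gamma$ generated by the reflections $r_v$, $v\in\mathcal V$.

If $\Gamma$ is finite, it has nonconstant invariant functions. If $\Gamma$ is dense in $O_d$, it has none, because $O_d$ acts continuously on $L^2$ of the sphere. By Proposition 2.8, the sampler is non-ergodic in the first case and ergodic in the second.

For $d\ge3$ the group $\Gamma$ is irreducible. Indeed, if $H$ is an invariant subspace of dimension $0<k<d$, each $v\in\mathcal V$ lies in $H$ or in $H^\perp$. A subspace of dimension $k$ contains at most $2^k$ elements of $\mathcal V$, and $2^k+2^{d-k}<2^d$.

An infinite irreducible subgroup of $O_d$ generated by reflections is dense (Eaton and Perlman 1977; see also Burchard, Chambers and Dranovski 2015, Section 4). For $d\ge3$, ergodicity is thus equivalent to $\Gamma$ being infinite.

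*The case $d\ge5$.* Suppose that $\Gamma$ is finite. The vectors $A(\varepsilon_1,\dots,\varepsilon_4,\varepsilon_5,\dots,\varepsilon_5)$ determine $16$ lines in a five-dimensional space. No three of these lines are coplanar, since a plane contains at most four elements of $\mathcal V$. By the argument above, their reflections generate a finite irreducible group of rank five.

Such a group has type $A_5$, $B_5$ or $D_5$ (Humphreys 1990, Chapter 2). Type $A_5$ has only $15$ reflections. In a suitable orthonormal basis, our lines therefore consist of $p$ lines $\mathbb R(e_i\pm e_j)$ and $q$ lines $\mathbb Re_i$, with $p+q=16$.

Each of the ten coordinate planes contains at most two of them. Hence $p+4q\le20$, and so $p\ge15$.

In each coordinate three-space, the six lines $\mathbb R(e_i\pm e_j)$ form a system of type $A_3$. They correspond to the edges of a complete graph on four points, with triangles giving coplanar triples. Any five edges contain a triangle, so at most four of these lines are among ours. There are ten coordinate three-spaces, and each line $\mathbb R(e_i\pm e_j)$ lies in three of them. Thus $3p\le40$, a contradiction.

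*The case $d=3$.* For $A=I$, the product of the reflections in $(1,1,1)^\perp$ and $(1,1,-1)^\perp$ is a rotation by $2\arccos(1/3)$. It has infinite order, because twice the cosine of a rational multiple of $\pi$ is an algebraic integer and $2/3$ is not. So the sampler is ergodic.

On the other hand, the four sign vectors whose coordinates have product $1$ sum to zero, and any three of them are independent. The same holds for the roots $e_1-e_2$, $e_2-e_3$, $e_3-e_4$, $e_4-e_1$ of $A_3$. A linear isomorphism maps the first family to the second, and for this choice of $A$ the group $\Gamma$ is finite.

*The cases $d=2,4$.* Take the ball and $A=I$. For $d=2$ the group $\Gamma$ has order four. For $d=4$ the function (1.1) is chord-invariant and nonconstant. ∎
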